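\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\CC}{\mathbb C}

\begin{document}
\sloppy

\title{On Decoupling of Interactions of Normal Vectors:\\ a Superexponential Example}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
Consider hierarchically orthogonal interactions of order at most $k$ between standard normal vectors of unrestricted dimensions, jointly normal with covariance matrix within $\varepsilon\in(0,1)$ of the identity in operator norm. The best constant in the lower decoupling inequality is shown to lie between $e^{-Ck^2}$ and $e^{-ck^2}$, where $c,C>0$ depend only on $\varepsilon$.
}
\end{abstract}

\section{Results}

Let $\bar Y_\alpha$, $\alpha\in\I=\{1,\dots,N\}$, be jointly normal vectors, each of them standard. Denote by $d_\alpha$ their dimensions and by $R$ the covariance matrix of all their coordinates. Our starting point is the following result of Grigoriev and Molchanov \cite{GM1}, \cite{GM2}.

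\begin{Theorem}\label{ThGM}
Let $\sigma_0$ be the largest eigenvalue of the $N\times N$ matrix with zero diagonal whose other entries are the operator norms of the corresponding blocks of $R$. Then all centered $\varphi_\alpha\in L_2(\bar Y_\alpha)$ satisfy
$$
c_-\sum_\alpha\|\varphi_\alpha\|_2^2\le\Big\|\sum_\alpha\varphi_\alpha\Big\|_2^2\le c_+\sum_\alpha\|\varphi_\alpha\|_2^2
$$
with $c_\pm=1\pm\sigma_0$. If all $d_\alpha=1$, the best constants are the extreme eigenvalues of $R$.
\end{Theorem}

For the last assertion see also Guo and Zhang \cite{GZ}. We ask how far such estimates extend to summands which depend on several vectors. For $S\subset\I$ put $\bar Y_S=(\bar Y_\alpha)_{\alpha\in S}$. The usual substitute for centering is the hierarchical orthogonality of Stone \cite{St} and Hooker \cite{Ho}: the summand $\varphi_S$ has to belong to
$$
V_S:=\{\varphi\in L_2(\bar Y_S):\ \varphi\perp L_2(\bar Y_T)\text{ for all }T\subsetneq S\}.
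$$
The representation $f=\sum_S\varphi_S$ is then called the generalized Hoeffding decomposition of $f$. The definition makes sense for any random variables, and Chastaing, Gamboa and Prieur \cite[Lemma 1]{CGP}, extending a lemma of Stone, obtained the following bound.

\begin{Theorem}\label{ThCGP}
Suppose that $N$ random variables have a density $p$ with respect to a product measure, and that its marginals satisfy $p\ge m\,p_S\,p_{\I\setminus S}$ for all $S$ and some $m\in(0,1]$. If a family $\Delta$ of subsets of $\I$ is closed under taking subsets and $\varphi_S\in V_S$, then
$$
\Big\|\sum_{S\in\Delta}\varphi_S\Big\|_2^2\ge\big(1-\sqrt{1-m}\big)^{|\Delta|-1}\sum_{S\in\Delta}\|\varphi_S\|_2^2 .
$$
\end{Theorem}

This hypothesis fails for correlated normal variables \cite{OP}. Another sufficient condition for a positive lower constant, in terms of a matrix of angles, is given in \cite{IBGIL}, and the reciprocal of the best constant is studied in \cite{FBGL} as the stability constant of the distribution.

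In Theorem~\ref{ThGM} the spectrum of $R$ enters once, so one might expect it to enter $k$ times for interactions of order $k$, giving constants exponential in $k$. Our main result shows that this is false for normal vectors, however close to $1$ the spectrum is.

\begin{Theorem}\label{ThExample}
For every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon)>0$ with the following property. For each $N\ge2$ there exist vectors $\bar Y_1,\dots,\bar Y_N$ as above, with $d_\alpha\le N$ and $\|R-I\|\le\varepsilon$, and polynomials $\varphi_S\in V_S$, not all zero, such that
\begin{equation}\label{bad}
\Big\|\sum_{S\subset\I}\varphi_S\Big\|_2^2\le e^{-cN^2}\sum_{S\subset\I}\|\varphi_S\|_2^2 .
\end{equation}
If the spectrum of $R$ is only required to lie in $[\lambda,3]$, where $0<\lambda\le1/10$, then $e^{-cN^2}$ can be replaced by $\lambda^{c_0N^2}$ with an absolute constant $c_0>0$.
\end{Theorem}

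The next theorem shows that no example can be essentially worse, and that the loss is caused by the requirement $\varphi_S\in V_S$.

\begin{Theorem}\label{ThBound}
Let the spectrum of $R$ lie in $[\lambda,\Lambda]$ with $\lambda>0$, put $\kappa=\Lambda/\lambda$, and let $f\in\sum_{|S|\le k}L_2(\bar Y_S)$.

{\rm(a)} One can write $f=\sum_{|S|\le k}\psi_S$ with $\psi_S\in L_2(\bar Y_S)$ and $\kappa^{-k}\sum\|\psi_S\|_2^2\le\|f\|_2^2$.

{\rm(b)} There is a unique representation $f=\sum_{|S|\le k}\varphi_S$ with $\varphi_S\in V_S$, and
\begin{equation}\label{good}
(33\kappa^4)^{-k(k+1)/2}\sum_S\|\varphi_S\|_2^2\le\|f\|_2^2\le(22\kappa^3)^k\sum_S\|\varphi_S\|_2^2 .
\end{equation}
\end{Theorem}

Let $c_-(k,\lambda,\Lambda)$, $k\ge2$, be the best lower constant in (\ref{good}) valid for all $N$ and all dimensions. Taking $N=k$ in Theorem~\ref{ThExample}, we see that $\log(1/c_-)$ has exact order $k^2$ for any fixed $0<\lambda<1<\Lambda$. For $\Lambda=3$ and $\lambda\le1/10$ it has order $k^2\log(1/\lambda)$, with absolute constants. The content of Theorem~\ref{ThBound} is in the rates: the existence of the decomposition also follows from the theorem of Hartz \cite{Ha} that finite sums of Fock spaces over subspaces of $\CC^d$ are closed.

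In our example the dimensions $d_\alpha$ grow with $N$, and we do not bound $\sigma_0$. We do not determine the rate for scalar variables, or under the stronger assumption that $\sigma_0$ is small.

\section{Proof of Theorem \ref{ThExample}}

Lemmas \ref{Lchain} and \ref{Lretain} show that certain products of projections can be realized inside a Hoeffding decomposition, at a cost exponential in the number of factors. Lemmas \ref{Lswap} and \ref{Lgain} give such a product with $O(n)$ factors and norm at least $q^n$, where $q>1$. Its $n$-th tensor power has the same number of factors and norm at least $q^{n^2}$.

We begin with notation. The index set $\I$ will be enlarged as we go, and we omit braces around small sets. A \emph{system} is a finite-dimensional complex Hilbert space $H$ with a basis of unit vectors $h_\alpha$, labelled by distinct indices. These indices are said to \emph{occur} in $H$. The \emph{spectrum} of the system is that of its Gram matrix, and an \emph{$\varepsilon$-system} has spectrum in $[1-\varepsilon,1+\varepsilon]$. Let $H_S$ be the span of the $h_\alpha$ with $\alpha\in S$. For a product of systems $X=H^1\otimes\dots\otimes H^p$ and $B\subset S$ set
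$$
X_S:=H^1_S\otimes\dots\otimes H^p_S,\qquad
X_S[B]:=X_S\ominus\sum_{\beta\in B}X_{S\setminus\beta}.
$$
We shall repeatedly use the obvious inclusion
\begin{equation}\label{rule}
X_S[B]\otimes X'_S[B']\subset(X\otimes X')_S[B\cup B'].
\end{equation}

Every such $X$ is a space of polynomials in normal vectors. Indeed, let $\zeta^1,\dots,\zeta^p$ be linear isometries of $H^1,\dots,H^p$ onto independent spaces of circularly symmetric complex normal variables. Let $\bar Y_\alpha$ consist of the real and imaginary parts of $\sqrt2\,\zeta^l(h^l_\alpha)$, taken over the factors $H^l$ in which $\alpha$ occurs. These vectors are standard, and the spectrum of $R$ is the union of the spectra of the factors. The map $x^1\otimes\dots\otimes x^p\mapsto\prod_l\zeta^l(x^l)$ embeds $X$ isometrically into the complex $L_2$. Conditional expectation given $\bar Y_S$ acts on $X$ as the orthogonal projection onto $X_S$. Hence the real and imaginary parts of the elements of $X_S[S]$ lie in $V_S$. It therefore suffices to obtain (\ref{bad}) with $\varphi_S\in X_S[S]$, and then to pass to the real or to the imaginary parts. Induction on $|T|$ gives
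\begin{equation}\label{span}
X_T=\sum_{S\subset T}X_S[S].
\end{equation}

A \emph{marked space} is a pair $(X,B)$ with $B\subset\I$. Let $\widehat X$ be the quotient of $X$ by $\sum_{\beta\in B}X_{\I\setminus\beta}$, and write $x\equiv x'$ for equality in $\widehat X$. For $T\supset B$ let $\widehat X_T$ be the image of $X_T$. All the spaces $X_S$ are spanned by subsets of one basis, so
$$
X_T\cap\sum_{\beta\in B}X_{\I\setminus\beta}=\sum_{\beta\in B}X_{T\setminus\beta}.
$$
Thus each class in $\widehat X_T$ has a unique representative in $X_T[B]$. We give $\widehat X_T$ the Hilbert norm of this representative. Note that the norm of a given class depends on $T$, and can increase when $T$ decreases.

For $\alpha\in T\setminus B$ let $\Theta_{T,\alpha}$ be the orthogonal projection of $\widehat X_T$ onto its subspace $\widehat X_{T\setminus\alpha}$. Its kernel is the image of $X_T[B\cup\alpha]$.

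Suppose that no index of $B$ occurs in $X'$ and no index of $B'$ occurs in $X$. Then the quotient corresponding to $(X\otimes X',B\cup B')$ is $\widehat X\otimes\widehat{X'}$. By (\ref{rule}) and the uniqueness of representatives, its Hilbert norms are the tensor product norms. Therefore
\begin{equation}\label{tensor}
\Theta^{X\otimes X'}_{T,\alpha}=\Theta^X_{T,\alpha}\otimes\Theta^{X'}_{T,\alpha}.
\end{equation}

A \emph{program} of length $L$ for $(X,B)$ consists of sets $T_1\supset\dots\supset T_{L+1}\supset B$ and indices $\alpha_i\in T_i\setminus B$, $1\le i\le L$, such that each step $i$ is of one of two kinds:
\begin{itemize}
\item \emph{removing}, which means that $T_{i+1}=T_i\setminus\alpha_i$;
\item \emph{retaining}, which means that $T_{i+1}=T_i$ and $\alpha_i\in T_{L+1}$.
\end{itemize}
Put $\Theta_i=\Theta_{T_i,\alpha_i}$. The \emph{gain} of the program is the norm of
$$
\Theta_L\cdots\Theta_1:\widehat X_{T_1}\to\widehat X_{T_{L+1}}.
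$$
A \emph{chain} is a program with only removing steps and with $T_{L+1}=B$.

\begin{Lemma}\label{Lchain}
There is $t=t(\varepsilon)\in(0,1)$ such that the following holds. Suppose that $(X,B)$ has a chain of length $L\ge1$ and gain $g>0$. Using $L+1$ new indices, one can tensor $X$ with $\varepsilon$-systems so that the resulting space $X'$ contains elements $\varphi_S\in X'_S[S]$, not all zero, with
$$
\max_S\|\varphi_S\|\ge(t/2)^Lg\,\Big\|\sum_S\varphi_S\Big\|.
$$
\end{Lemma}

\begin{proof}
Put $r=\varepsilon/2$. Let $H'$ have the basis $a,b,c$ and let $H''$ have the basis $b',c'$, each vector being labelled by its letter, with
$$
\langle a,b\rangle=\langle a,c\rangle=\langle b',c'\rangle=r,\qquad\langle b,c\rangle=r^2 .
$$
Both are $\varepsilon$-systems. Mark $W=H'\otimes H''$ by the index $c$, so that $\equiv$ means equality modulo $a\otimes b'$ and $b\otimes b'$. The vector $c-ra$ is orthogonal to $a,b$, and $b-ra$ is orthogonal to $a,c$. Using (\ref{rule}) we get
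\begin{align*}
y&:=(c-ra)\otimes(b'-rc')+r(b-ra)\otimes(c'-rb')\in W_{abc}[b,c],\\
u_1&:=(c-r^2b)\otimes(b'-rc')\in W_{bc}[b,c],\\
u_2&:=(b-r^2c)\otimes(c'-rb')\in W_{bc}[b,c].
\end{align*}
The terms with $a\otimes c'$ in $y$ cancel, and expansion gives
$$
y-u_1\equiv(r-r^3)\,b\otimes c',\qquad
u_2-r^3u_1\equiv(1-r^6)\,b\otimes c'-(r^2-r^4)\,c\otimes c'.
$$
Set $t=r^3(1-r^2)^2/(1-r^6)$ and $y_0=t\,c\otimes c'\in W_c[c]$. It follows that $y-y_0$ is equivalent to an element of $W_{bc}[b,c]$. Also $\|y\|\le2$.

Take new indices $\alpha_0,c_1,\dots,c_L$. For $1\le l\le L$ let $W^l$ be a copy of $W$ with the labels $(a,b,c)$ replaced by $(\alpha_{l-1},\alpha_l,c_l)$. Mark $\mathcal W=W^1\otimes\dots\otimes W^L$ by $C=\{c_1,\dots,c_L\}$, and mark $X'=\mathcal W\otimes X$ by $A=B\cup C$. Put
$$
S_i=A\cup\{\alpha_i,\dots,\alpha_L\},\qquad
\omega_i=y_0^{\otimes(i-1)}\otimes y^{\otimes(L-i+1)}.
$$
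Of the labels of $W^l$, the set $S_i$ contains only $c$ if $l<i$, only $b,c$ if $l=i$, and all three if $l>i$. By (\ref{rule}), $\omega_i-\omega_{i+1}$ is therefore equivalent to an element of $\mathcal W_{S_i}[S_i\setminus B]$. Replacing the $i$-th factor of $\omega_{i+1}$ by its representative in $W_{bc}[c]$, we see likewise that $\omega_{i+1}$ is equivalent to an element of $\mathcal W_{S_i}[S_i\setminus(B\cup\alpha_i)]$.

Choose $x_i\in X_{T_i}[B]$ with $x_{i+1}\equiv\Theta_ix_i$, $\|x_1\|=1$ and $\|x_{L+1}\|=g$. Then $x_i-x_{i+1}$ is equivalent to an element of $X_{T_i}[B\cup\alpha_i]$. Hence both terms on the right of
$$
\omega_i\otimes x_i-\omega_{i+1}\otimes x_{i+1}
=(\omega_i-\omega_{i+1})\otimes x_i+\omega_{i+1}\otimes(x_i-x_{i+1})
$$
lie in $X'_{S_i}[S_i]+\sum_{\beta\in A}X'_{\I\setminus\beta}$. Summing over $i\le L$ and using (\ref{span}), we obtain
$$
\omega_1\otimes x_1-\omega_{L+1}\otimes x_{L+1}\in\sum_{S\ne A}X'_S[S].
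$$
The element $\varphi_A:=\omega_{L+1}\otimes x_{L+1}$ belongs to $X'_A[A]$ and has norm $t^Lg$, while $\|\omega_1\otimes x_1\|\le2^L$.
\end{proof}

\begin{Lemma}\label{Lretain}
There is $\eta=\eta(\varepsilon,\nu)\in(0,1)$ such that the following holds. Suppose that $(X,B)$ has a program of length $L$ and gain $g$ in which no index is used in more than $\nu$ steps. Using at most $L$ new indices, one can tensor $X$ with $\varepsilon$-systems so that the resulting space, marked by $T_{L+1}$, has a chain of length at most $L$ and gain at least $(\eta/3)^Lg$.
\end{Lemma}

\begin{proof}
Put $\Gamma=T_{L+1}\setminus B$. Let $\Theta_i'=\Theta_i$ at a removing step and $\Theta'_i=I+\eta\Theta_i$ at a retaining step. Substitute $\Theta_i=(\Theta'_i-I)/\eta$ at all retaining steps and expand the product. The triangle inequality shows that, after deleting some retaining steps and renumbering, we get a program of length $L'\le L$ with
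$$
\|\Theta'_{L'}\cdots\Theta'_1\|\ge(\eta/2)^Lg .
$$
Let $a_i=\alpha_i$ at a removing step, and let $a_i$ be a new index at a retaining step. The required chain is given by $S_i=B\cup\Gamma\cup\{a_i,\dots,a_{L'}\}$. Note that $X_{S_i}=X_{T_i}$.

For each $\gamma\in\Gamma$ we construct a system $H^\gamma$. Take orthonormal vectors $z$ and $u_l$, where $l$ runs over the steps with $\alpha_l=\gamma$, if there are any. The basis consists of $z$, labelled $\gamma$, and the normalized vectors $u_l-\beta_lz$, labelled $a_l$. Then
$$
z_i:=z+\sum_{l\ge i}\beta_lu_l\in H^\gamma_{S_i}[\gamma],\qquad u_l\in H^\gamma_{S_l}[a_l].
$$
Choose the numbers $\beta_l>0$ so that $\|z_l\|^2=(1+\eta)\|z_{l+1}\|^2$ whenever $\alpha_l=\gamma$. There are at most $\nu$ of them and $\sum\beta_l^2\le(1+\eta)^\nu-1$. Thus $H^\gamma$ is an $\varepsilon$-system for small $\eta$. If $\alpha_i=\gamma$, then $z_i-(1+\eta)z_{i+1}$ is orthogonal to $z_i$, so that
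\begin{equation}\label{pointer}
z_i-(1+\eta)z_{i+1}\in H^\gamma_{S_i\setminus\gamma},\qquad
z_i-z_{i+1}\in H^\gamma_{S_i}[a_i].
\end{equation}

Let $X'=(\bigotimes_\gamma H^\gamma)\otimes X$, marked by $B\cup\Gamma$, and let $Z_i$ be the tensor product of the vectors $z_i$ over all $\gamma$. By (\ref{rule}), the map $x\mapsto Z_i\otimes x$ is an isometry of $\widehat X_{T_i}$ into $\widehat{X'}_{S_i}$. We claim that
\begin{equation}\label{simulate}
\Theta_{S_i,a_i}(Z_i\otimes x)=Z_{i+1}\otimes\Theta'_ix .
\end{equation}
Write $x\equiv y+v$ with $y\in X_{T_i\setminus\alpha_i}$ and $v\in X_{T_i}[B\cup\alpha_i]$. At a removing step we have $Z_i=Z_{i+1}$ and $Z_i\otimes v\in X'_{S_i}[B\cup\Gamma\cup a_i]$, which gives (\ref{simulate}). At a retaining step the first relation in (\ref{pointer}) yields
$$
Z_i\otimes x\equiv Z_{i+1}\otimes\big((1+\eta)y+v\big)+(Z_i-Z_{i+1})\otimes v .
$$
The first term lies in $X'_{S_{i+1}}$. The second lies in $X'_{S_i}[B\cup\Gamma\cup a_i]$ by (\ref{rule}): the factor $v$ accounts for $B\cup\alpha_i$, the factor in $H^{\alpha_i}$ for $a_i$, and the other factors for $\Gamma\setminus\alpha_i$. This proves (\ref{simulate}). It remains to note that $\|Z_1\|\le(1+\eta)^{L/2}\le(3/2)^L$ and $\|Z_{L'+1}\|=1$.
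\end{proof}

The next lemma exchanges two tensor factors with almost no loss of norm. It rests on the unboundedness of triangular truncation \cite{KP}, whose effect on the Gauss--Seidel iteration was shown by Oswald \cite{Os}.

\begin{Lemma}\label{Lswap}
Let $0<\delta\le1/100$. There exist integers $M,\nu\ge1$, a Hermitian $M\times M$ matrix $G$ with $\|G-I\|\le\delta$, and a unit vector $s\in\CC^M$ with the following property. Let $v_1,\dots,v_M$ be the columns of $G^{1/2}$. In the orthogonal sum $K=\CC^M\oplus\CC e$, $\|e\|=1$, put $w_l=v_l+\delta M^{-1/2}e$. Let $\Pi_l$ be the orthogonal projection in $K\otimes K$ whose kernel is spanned by $e\otimes w_l$ and $w_l\otimes e$. Then
$$
\theta:=\big\langle(\Pi_M\cdots\Pi_1)^\nu(e\otimes s),\,s\otimes e\big\rangle
\quad\text{satisfies}\quad|\theta|\ge1-3\delta .
$$
\end{Lemma}

\begin{proof}
Given $\nu$, put $\tau=2\delta^2\nu/\pi$. Since the harmonic series diverges, there is a polynomial $\ell(z)=\mathrm i\beta\sum_{m=1}^Dz^m/m$ with $0<\beta\le\delta/4$ and $\ell(1)=\mathrm i\tau$. The classical bound $|\sum_{m\le D}m^{-1}\sin m\phi|\le2$ gives $|\operatorname{Re}\ell|\le\delta/2$ on the unit circle.

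Identify $\CC^M$ isometrically with the step functions of mesh $1/M$ in $L_2[0,1]$. This subspace is invariant under the right shift $\mathsf S_M$ by $1/M$ and its adjoint, under the projection $\mathsf P$ onto the constants, and under the integral operator $\mathsf V_M$ with kernel $1_{\{\lceil My\rceil\le\lceil Mx\rceil\}}$. On $\CC^M$ all entries of $\mathsf P$ equal $1/M$, and $\mathsf V_M$ is the lower triangular part of $\mathsf P$, including the diagonal. Put
$$
G=I+\ell(\mathsf S_M)+\ell(\mathsf S_M)^*.
$$
The powers of $\mathsf S_M$ are compressions of the powers of a unitary shift of $L_2(\mathbb R)$, so $\|G-I\|\le\delta$.

Let $J$ be the $2\times2$ matrix of ones. The Gram matrix of the $M$ pairs $(e\otimes w_l,\,w_l\otimes e)$ and its block lower triangular part are
$$
\mathcal G=G\otimes I+\delta^2\,\mathsf P\otimes J,\qquad
\mathcal T=(I+\ell(\mathsf S_M))\otimes I+\delta^2\,\mathsf V_M\otimes J .
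$$
Apply $\Pi_1,\dots,\Pi_M$ in turn to a combination of these vectors with coefficients $x\in\CC^M\otimes\CC^2$. The projection $\Pi_l$ subtracts from the $l$-th pair of coefficients the pair $y_l$ determined by $\sum_{m\le l}\mathcal G_{lm}y_m=(\mathcal Gx)_l$. So $\Pi_M\cdots\Pi_1$ acts on the coefficients as $\mathcal B_M=I-\mathcal T^{-1}\mathcal G$.

On the whole of $L_2[0,1]\otimes\CC^2$ we have $\operatorname{Re}\mathcal T\ge1-\delta/2-2\delta^2\ge1/2$, whence $\|\mathcal T^{-1}\|\le2$. As $M\to\infty$, the operators $\mathsf S_M$ and $\mathsf S_M^*$ tend strongly to $I$, and $\mathsf V_M$ tends in norm to the Volterra operator $\mathsf V$. For fixed $\nu$, therefore, $\mathcal B_M^\nu\to\mathcal B^\nu$ strongly, where
\begin{align*}
\mathcal B&=I-\big((1+\mathrm i\tau)I+\delta^2\,\mathsf V\otimes J\big)^{-1}(I+\delta^2\,\mathsf P\otimes J)\\
&=I+\frac{\mathrm i}{\tau}(I+\delta^2\,\mathsf P\otimes J)+O(\tau^{-2})
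\end{align*}
in operator norm. As $\nu\to\infty$, the power $\mathcal B^\nu$ tends to
$$
\omega\exp\Big(\frac{\mathrm i\pi}2\,\mathsf P\otimes J\Big)=\omega(I-\mathsf P\otimes J),\qquad
\omega=\exp\frac{\mathrm i\pi}{2\delta^2}.
$$
This limit takes $\mathbf 1\otimes(1,0)$ to $-\omega\,\mathbf 1\otimes(0,1)$, where $\mathbf 1$ is the constant function.

Put $v=M^{-1/2}\sum_lv_l$ and $w=M^{-1/2}\sum_lw_l=v+\delta e$. Since $\|\mathcal G\|\le2$, taking first $\nu$ and then $M$ large gives
$$
\|(\Pi_M\cdots\Pi_1)^\nu(e\otimes w)+\omega\,w\otimes e\|\le\delta/2 .
$$
Moreover, $\|v\|^2=\langle G\mathbf 1,\mathbf 1\rangle\to1$ as $M\to\infty$. So we may assume that $s:=v/\|v\|$ satisfies $\|s-w\|\le5\delta/4$. Replacing $w$ by $s$ raises the last bound to at most $3\delta$, and the lemma follows.
\end{proof}

\begin{Lemma}\label{Lgain}
Let $\delta,M,\nu$ be as in Lemma~\ref{Lswap}, let $0<\rho<1$, and put
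$$
\chi=\Big(\frac{1+3\delta}{1-3\delta}\Big)^2,\qquad q=\frac{1-3\delta}{\sqrt{1-\rho^2}}.
$$
For every $n\ge1$ there is a product $X$ of $n+1$ systems with spectra in $[(1-\rho)/\chi,(1+\rho)\chi]$, marked by one index $j$ and involving $(n+2)M+n+1$ other indices, which has a program of length $n(M\nu+1)$ and gain at least $q^n$. No index is used in more than $\nu$ steps.
\end{Lemma}

\begin{proof}
Let $H=\CC^M\oplus\CC^2\oplus\CC^M$. Write $v_l,s$ for the vectors of Lemma~\ref{Lswap} in the first summand and $v'_l,s'$ for their copies in the last one. Let $e,u$ be an orthonormal basis of $\CC^2$ and $\xi=\sqrt{1-\rho^2}\,e+\rho u$. For $0\le i\le n$ label a basis of $H$ as follows, where $1\le l\le M$:
$$
\begin{array}{c|c|c|c}
w_l=v_l+\delta M^{-1/2}\xi&\ \xi\ &\ u\ &w'_l=v'_l+\delta M^{-1/2}e\\ \hline
\gamma_{i,l}&j&p_i&\gamma_{i+1,l}
\end{array}
$$
Let $H^i$ be the system formed by the normalized \emph{biorthogonal} basis. Thus $H^i_S$ is the orthogonal complement of those vectors in the table whose labels are not in $S$.

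If $w_l,w'_l$ were replaced by the coordinate vectors, the spectrum would lie in $[1-\rho,1+\rho]$. The basis in the table is the image of this unperturbed basis under an operator $\Psi$ with $\|\Psi-I\|\le3\delta$. The biorthogonal basis is transformed by $(\Psi^*)^{-1}$, and the additional normalizing factors lie in $[1-3\delta,1+3\delta]$. This gives the stated bounds for the spectrum.

Put $X=H^0\otimes\dots\otimes H^n$ and $T^{(i)}=\I\setminus\{p_0,\dots,p_{i-1}\}$. The program consists of $n$ rounds. Round $i$ starts from $T^{(i)}$, runs $\nu$ times through the retaining steps $\gamma_{i,1},\dots,\gamma_{i,M}$, and then removes $p_i$. Since $s,s'\in H^i_{\I\setminus\{j,p_i\}}$ and $e\in H^i_{\I\setminus p_i}[j]$, we have unit vectors
$$
x_i:=(s')^{\otimes i}\otimes e\otimes s^{\otimes(n-i)}\in X_{T^{(i+1)}}[j],\qquad0\le i\le n .
$$

Let us apply round $i$ to $x_{i-1}$. For $T=T^{(i)}$ and $W=H^{i-1}\otimes H^i$ we have
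$$
W_T[j]=e\otimes H^i+H_T^{i-1}\otimes\xi,\qquad
W_T[\gamma_{i,l}]=w'_l\otimes H^i+H_T^{i-1}\otimes w_l .
$$
The vectors $e,w'_l$ are linearly independent, and so are $\xi,w_l$. Hence the intersection $W_T[j,\gamma_{i,l}]$ is spanned by $e\otimes w_l$ and $w'_l\otimes\xi$. The factors of $x_{i-1}$ outside $W$ lie in the subspaces indexed by $T\setminus\{j,\gamma_{i,l}\}$. Therefore a retaining step leaves them unchanged, and subtracts from the factor in $W_T[j]$ its orthogonal projection onto $W_T[j,\gamma_{i,l}]$. These are the projections of Lemma~\ref{Lswap}, with $\xi$ in the role of $e$ in the second factor. So the retaining steps of the round replace $e\otimes s$ by some $y\in W_T[j]$ with $\langle y,s'\otimes\xi\rangle=\theta$.

Let $A_{i-1}$ be the operator on $X$ which projects the factor $H^{i-1}$ orthogonally onto $s'$. As $s'\perp e$, it turns $y$ into $\theta\,s'\otimes\xi$. The vector $\xi-(1-\rho^2)^{-1/2}e$ is orthogonal to $\xi$ and so belongs to $H^i_{\I\setminus j}$. After applying $A_{i-1}$, our tensor is therefore equivalent to $\theta(1-\rho^2)^{-1/2}x_i$. This class lies in $\widehat X_{T\setminus p_i}$, and the last step of the round fixes it.

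It remains to justify the insertion of $A_{i-1}$. This operator commutes with the orthogonal projection onto $X_S$ whenever $S$ contains all the indices $\gamma_{i-1,l}$ and $\gamma_{i,l}$, because then $s'\in H^{i-1}_S$. Consequently it acts on $\widehat X$ and is a contraction of $\widehat X_{T^{(n+1)}}$. It also preserves the range and the kernel of every later step of the program, starting with the removal of $p_i$, so it commutes with these steps. With $L=n(M\nu+1)$ we get
$$
A_{n-1}\cdots A_0\,\Theta_L\cdots\Theta_1x_0\equiv\theta^n(1-\rho^2)^{-n/2}x_n ,
$$
and the gain is at least $q^n$.
\end{proof}

We can now finish the proof. Put $\rho=\varepsilon/2$, and choose $\delta$ so small that $q>1$ and the systems of Lemma~\ref{Lgain} are $\varepsilon$-systems. Take the tensor product of $n$ copies of the space from that lemma. Give each copy its own marked index in place of $j$, and let the copies share all the other indices. By (\ref{tensor}), the same program of length $L=n(M\nu+1)$ now has gain at least $q^{n^2}$. Lemmas \ref{Lretain} and \ref{Lchain} produce elements $\varphi_S$, not all zero, with
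$$
\max_S\|\varphi_S\|\ge(t\eta/6)^{n(M\nu+1)}q^{n^2}\Big\|\sum_S\varphi_S\Big\|.
$$
For all $n$ greater than some $n_0$ this implies
\begin{equation}\label{final}
\Big\|\sum_S\varphi_S\Big\|^2\le q^{-n^2}\sum_S\|\varphi_S\|^2 .
\end{equation}

The number of indices is at most $(n+2)M+2n+2L+2\le C_1n$, where $C_1\ge8$ depends only on $\delta$. Each index occurs in at most $2n+2$ systems, so $d_\alpha\le4n+4\le C_1n$. For large $N$ take $n=\lfloor N/C_1\rfloor$ and add independent standard normal variables until there are $N$ vectors. Then (\ref{final}) gives (\ref{bad}). For the finitely many remaining $N$ use scalar variables, independent except that $Y_1,Y_2$ have correlation $\varepsilon$, and the sum $Y_1-Y_2$. This gives the factor $1-\varepsilon$, which suffices after decreasing $c$.

For the second assertion take $\delta=1/100$ and $\rho=1-2\lambda$, and use $\varepsilon=1/2$ in Lemmas \ref{Lchain} and \ref{Lretain}. Then $\chi<3/2$, so all spectra lie in $[\lambda,3]$. Also $q\ge0.97/(2\sqrt\lambda)\ge\lambda^{-1/6}$. Now $C_1$ and $n_0$ can be taken absolute, and (\ref{final}) gives the claim for large $N$. For the other $N$ use $Y_1-Y_2$ with correlation $1-\lambda$.
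$\Box$

\section{Proof of Theorem \ref{ThBound}}

In this section $H$ is the real Hilbert space spanned by the coordinates of all the vectors $\bar Y_\alpha$. Let $E_S$ be the span of the coordinates of $\bar Y_S$, and let $P_S$ be the orthogonal projection onto $E_S$. The summation map $U:\bigoplus_\alpha E_\alpha\to H$, defined on the external orthogonal sum, satisfies $U^*U=R$.

Put $\F_S=\bigoplus_{n\ge0}E_S^{\otimes n}$ and $\F=\F_\I$, and let $\mathbf P_S=\bigoplus_nP_S^{\otimes n}$. The Wiener chaos expansion identifies $L_2(\bar Y_S)$ with the symmetric tensors in $\F_S$, consistently in $S$ (see \cite[Chapter 4]{Ja}). Symmetrization is an orthogonal projection which maps $\F_S$ onto $L_2(\bar Y_S)$. Cutting a tensor at its first factor in $E_T^\perp$ gives the orthogonal decomposition
\begin{equation}\label{cut}
\F=\F_T\oplus(\F_T\otimes E_T^\perp\otimes\F).
\end{equation}

We iterate (\ref{cut}). Let $\sigma$ run over the finite sequences of distinct indices, and let $T(\sigma)$ be the set of entries of $\sigma$. Define $\mathcal M_\emptyset=\mathbb R$ and $\mathcal M_{\sigma\alpha}=\mathcal M_\sigma\otimes\F_{T(\sigma)}\otimes E_\alpha$. Given $f\in\F$ and a linear map $D=(D_\alpha):H\to\bigoplus_\alpha E_\alpha$, we construct
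$$
f^\sigma[D]\in\mathcal M_\sigma\otimes\F,\qquad f_\sigma[D]\in\mathcal M_\sigma\otimes\F_{T(\sigma)},
$$
starting from $f^\emptyset[D]=f$. Split the last factor of $f^\sigma[D]$ by (\ref{cut}) with $T=T(\sigma)$. The first part is $f_\sigma[D]$. Applying $D_\alpha$, $\alpha\notin T$, to the factor $E_T^\perp$ of the second part gives $f^{\sigma\alpha}[D]$. By induction,
\begin{equation}\label{anyD}
\sum_{|\sigma|=m}\|f_\sigma[D]\|^2\le\sum_{|\sigma|=m}\|f^\sigma[D]\|^2\le\|D\|^{2m}\|f\|^2 .
\end{equation}

Take first $D=U^{-1}$, and write simply $f_\sigma$ in this case. The map $h\mapsto(D_\alpha h)_{\alpha\notin T}$ is a bijection of $E_T^\perp$ onto $\bigoplus_{\alpha\notin T}E_\alpha$, with inverse $(x_\alpha)\mapsto(I-P_T)\sum x_\alpha$. For $S\supset T$ it takes $E_S\ominus E_T$ onto $\bigoplus_{\alpha\in S\setminus T}E_\alpha$, and
$$
\lambda\sum_{\alpha\notin T}\|D_\alpha h\|^2\le\|h\|^2\le\Lambda\sum_{\alpha\notin T}\|D_\alpha h\|^2,\qquad h\in E_T^\perp .
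$$
Apply these facts at each stage of the construction. We find that $f\mapsto(f_\sigma)$ is an isomorphism of $\F$ onto $\bigoplus_\sigma\mathcal M_\sigma\otimes\F_{T(\sigma)}$, that it takes $\F_S$ onto the sum over $T(\sigma)\subset S$, and that
\begin{equation}\label{iso}
\sum_\sigma\lambda^{|\sigma|}\|f_\sigma\|^2\le\|f\|^2\le\sum_\sigma\Lambda^{|\sigma|}\|f_\sigma\|^2 .
\end{equation}
Let $\pi_Sf\in\F_S$ be obtained by keeping only the coordinates with $T(\sigma)=S$. Then $f=\sum_S\pi_Sf$, the operator $\pi_S$ vanishes on $\F_T$ unless $S\subset T$, and by (\ref{iso})
\begin{equation}\label{pi}
\sum_S\kappa^{-|S|}\|\pi_Sf\|^2\le\|f\|^2 .
\end{equation}
Taking for $\psi_S$ the symmetrization of $\pi_Sf$ proves (a).

The same argument shows that, for a family $\Delta$ closed under taking subsets, $\sum_{S\in\Delta}L_2(\bar Y_S)$ consists of the symmetric $f$ with $\pi_Sf=0$ for all $S\notin\Delta$. This space is therefore closed. In particular $L_2(\bar Y_S)=V_S\oplus\sum_{T\subsetneq S}L_2(\bar Y_T)$, and the representation in (b) exists by induction. Its uniqueness will follow from (\ref{good}).

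Let $Q_S$ be the orthogonal projection of $\F$ onto $V_S$. It vanishes on $\F_T$ for $T\subsetneq S$, so $Q_S=Q_S\pi_S\mathbf P_S$. For $T\subset S$ the operator $\mathbf P_S$ acts on (\ref{cut}) as $I\oplus(I\otimes P_S\otimes\mathbf P_S)$. Hence $(\mathbf P_Sf)_\sigma=f_\sigma[U^{-1}P_S]$ whenever $T(\sigma)\subset S$, and (\ref{iso}) gives
\begin{equation}\label{QS}
\|Q_Sf\|^2\le\Lambda^{|S|}\sum_{T(\sigma)=S}\|f_\sigma[U^{-1}P_S]\|^2 .
\end{equation}

To sum over $S$, we include all the maps $U^{-1}P_S$ in one holomorphic family. Complexify the spaces, let $z\in\CC^N$ act on $\bigoplus_\alpha E_\alpha$ as multiplication of $E_\alpha$ by $z_\alpha$, and put
$$
D(z)=\Lambda^{-1}\big(I-z(I-R/\Lambda)\big)^{-1}zU^*,\qquad r=1+\frac1{2\kappa}.
$$
If all $|z_\alpha|\le r$, then $\|z(I-R/\Lambda)\|\le1-1/(2\kappa)$. So $D(z)$ is holomorphic near this polydisc, and on it $\|D(z)\|\le2\kappa r/\sqrt\Lambda$. When $z$ is the indicator $1_S$, the vector $x=D(z)h$ vanishes off $S$ and satisfies $(Rx-U^*h)_\alpha=0$ for $\alpha\in S$. Thus $D(1_S)=U^{-1}P_S$.

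For a Hilbert space valued function $F$ holomorphic near the polydisc, the Cauchy--Schwarz inequality applied to the Taylor series gives
$$
\|F(1_S)\|^2\le(1-r^{-2})^{-|S|}\int\|F\|^2\,d\mu ,
$$
where $\mu$ is the uniform probability measure on the torus $|z_1|=\dots=|z_N|=r$. Apply this to $F(z)=f_\sigma[D(z)]$ in (\ref{QS}), and then use (\ref{anyD}). Since $(1-r^{-2})^{-1}\le\kappa r^2$ and $r\le3/2$, we obtain
$$
\sum_{|S|=m}\|Q_Sf\|^2\le(4r^4\kappa^3)^m\|f\|^2\le(21\kappa^3)^m\|f\|^2 .
$$
By duality, for $\varphi_S\in V_S$,
\begin{equation}\label{level}
\Big\|\sum_{|S|=m}\varphi_S\Big\|^2\le(21\kappa^3)^m\sum_{|S|=m}\|\varphi_S\|^2 .
\end{equation}
The upper bound in (\ref{good}) follows by the Cauchy--Schwarz inequality, because $\sum_{m=0}^k(21\kappa^3)^m\le(22\kappa^3)^k$.

For the lower bound we remove maximal terms successively, as in \cite{St} and \cite{CGP}, but a whole order at a time. Put $g_m=\sum_{|S|\le m}\varphi_S$. If $|S|=m$, then $\pi_Sg_m=\pi_S\varphi_S$, so $\varphi_S=Q_S\pi_Sg_m$. By (\ref{pi}),
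$$
\sum_{|S|=m}\|\varphi_S\|^2\le\kappa^m\|g_m\|^2 .
$$
Together with (\ref{level}), this gives for $m\ge1$
$$
\|g_{m-1}\|^2\le\big(1+(21\kappa^4)^{m/2}\big)^2\|g_m\|^2\le(32\kappa^4)^m\|g_m\|^2 .
$$
The last two inequalities imply, by induction on $m$, that
$$
\sum_{|S|\le m}\|\varphi_S\|^2\le(33\kappa^4)^{m(m+1)/2}\|g_m\|^2 .
$$
For $m=k$ this is the lower bound in (\ref{good}).
$\Box$

\end{document}
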